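# A Short Proof of Generalization to Unobserved Features in Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby proved that the information a clustering carries about randomly observed features is close to the information it carries about a new feature. Their bound holds for all clusterings at once and does not depend on the number of instances. We give a short proof of this theorem, with its original constants. We expand the entropy of a feature inside a cluster as a series of probabilities of seeing a new value, and bound each term by Jensen's inequality. The argument needs no estimator of mutual information and no union bound over clusterings. It also proves more: the required number of features is logarithmic in the number of clusters, and one further estimate improves the rate for $n$ features from $n^{-1/3}$ to $n^{-1/2}\log n$.

**Keywords:** clustering, unobserved features, mutual information, uniform convergence, change of measure

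## 1. Introduction

A clustering is often judged by what it reveals about attributes that played no part in forming it. Viewers grouped by their past ratings, for instance, ought to agree about next year's films. Krupka and Tishby (2005, 2008) turned this requirement into a learning problem. There are $m$ fixed instances, and the training sample consists of $n$ randomly chosen *features*. A partition of the instances into $k$ clusters has a training score $I_{ob}$, its mean mutual information with the sampled features. Its test score $I_{un}$ is its expected mutual information with a fresh feature.

The main theorem of that framework (Krupka and Tishby, 2008, Theorem 3) bounds $|I_{ob}-I_{un}|$ for all partitions simultaneously. The difficulty is that there are up to $k^m$ partitions, while the bound must not involve $m$. The original proof resamples the instances and replaces both scores by estimates computed on the subsample. It then combines a bias bound for entropy estimation, a union bound over partitions of the subsample, and a lemma that exchanges the two sources of randomness.

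Our proof works with the scores themselves. Draw $j+1$ instances from one cluster, and ask whether a given feature distinguishes the first of them from all the others. The conditional entropy of the feature is exactly the sum of the probabilities of these events, with weights $1/j$. *The events do not depend on the clustering.* The clustering determines only how the instances are drawn, and Jensen's inequality removes that dependence at a cost of order $j\log k$. Summing over $j$ proves the theorem. The only outside tool is the standard bounded differences inequality.

Section 2 states the theorem and derives the guarantee for maximizing $I_{ob}$. Section 3 gives the faster rate. Earlier work is reviewed in Section 4, and Section 5 concludes. The complete proof of the main theorem consists of Lemma 2 and Appendix A.1. Appendix B lists the notation.

## 2. Generalization of Information by Averaging within Clusters

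Write $[m]=\{1,\ldots,m\}$ for the set of instances. Feature $q$ takes the value $x_q[z]$ on instance $z$, and each feature has at most $s$ values. The observed indices $q_1,\ldots,q_n$ are independent draws from an arbitrary distribution $\mathcal D$. A clustering is a map $\mathbf t:[m]\to[k]$, where $k\ge2$. Let $Z$ be uniform on $[m]$, and put $T=\mathbf t(Z)$ and $X_q=x_q[Z]$. Logarithms are natural. The symbols $\Pr$ and $\mathbf E$ without subscripts refer to the draw of $q_1,\ldots,q_n$.

**Definition 1** *The **observed information** and the **unobserved information** of $\mathbf t$ are*

$$I_{ob}(\mathbf t)=\frac1n\sum_{i=1}^n I(T;X_{q_i}),\qquad I_{un}(\mathbf t)=\mathbf E_{q\sim\mathcal D}\,I(T;X_q).$$

*The **generalization gap** is $G=\max_{\mathbf t}|I_{ob}(\mathbf t)-I_{un}(\mathbf t)|$.*

Since $0\le I(T;X_q)\le H(T)\le\log k$, we always have $G\le\log k$.

We will average functions $f:[m]^{j+1}\to\mathbb R$ over tuples that lie in a single cluster. For a nonempty set $C\subseteq[m]$, let $p_C=|C|/m$ and let $\langle f\rangle_C$ be the mean of $f$ over $C^{j+1}$. For a clustering, put

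$$\langle f\rangle_{\mathbf t}=\sum_C p_C\,\langle f\rangle_C,$$

where $C$ runs over its nonempty clusters. The next lemma bounds this average by a quantity in which the clustering does not appear.

**Lemma 2** *For every $j\ge1$, every $f:[m]^{j+1}\to\mathbb R$ and every clustering $\mathbf t$,*

$$\langle f\rangle_{\mathbf t}\le 2j\log k+\log\langle e^f\rangle_{[m]}.$$

**Proof** The set $C^{j+1}$ is a fraction $p_C^{j+1}$ of $[m]^{j+1}$. By Jensen's inequality and the positivity of $e^f$,

$$\langle f\rangle_C\le\log\langle e^f\rangle_C\le (j+1)\log(1/p_C)+\log\langle e^f\rangle_{[m]}.$$

Average with the weights $p_C$, and use $(j+1)H(T)\le 2j\log k$. ∎

We can now state the main result. Inequality (2) is exactly Theorem 3 of Krupka and Tishby (2008), and inequality (1) is the sharper form that our proof produces.

**Theorem 3 (Information Generalization)** *Let*

$$\beta=3\left(\frac{s\log k}{en}\right)^{1/3}.$$

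*For every $u>0$,*

$$\Pr\{G>\beta+u\}\le 2e^{-2nu^2/(\log k)^2}.\tag{1}$$

*Consequently, for every $\varepsilon>0$,*

$$\Pr\{G>\varepsilon\}\le 8(\log k)\,e^{-n\varepsilon^2/(8(\log k)^2)+4sk\log k/\varepsilon-\log\varepsilon}.\tag{2}$$

See Appendix A.1 for the proof.

The bound (2) is below one only when $n>32sk(\log k)^3/\varepsilon^3$. In contrast, $\beta\le\varepsilon$ as soon as $n\ge10s\log k/\varepsilon^3$. The $\log k$ on the right of (1) enters only as an upper bound on $I(T;X_q)$, so for $s\ge2$ it may be replaced by $\log\min\{k,s\}$. Hence $O(\log k)$ features suffice when the alphabet size, accuracy and confidence are fixed.

The second main result of Krupka and Tishby (2008, Theorem 6) follows by the usual argument for empirical risk minimization, as in their paper.

**Theorem 4 (Achievability)** *Let $\hat{\mathbf t}$ maximize $I_{ob}$ and let $\mathbf t^*$ maximize $I_{un}$. For every $\varepsilon>0$,*

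$$\Pr\{I_{un}(\hat{\mathbf t})\le I_{un}(\mathbf t^*)-\varepsilon\}\le 8(\log k)\,e^{-n\varepsilon^2/(32(\log k)^2)+8sk\log k/\varepsilon-\log(\varepsilon/2)}.$$

**Proof** We have

$$I_{un}(\hat{\mathbf t})\ge I_{ob}(\hat{\mathbf t})-G\ge I_{ob}(\mathbf t^*)-G\ge I_{un}(\mathbf t^*)-2G,$$

so the event in question forces $G\ge\varepsilon/2$. Apply (2) at thresholds increasing to $\varepsilon/2$. ∎

The proofs also cover soft clustering, in which $T$ is a randomized function of $Z$. Replace each cluster by a label $a$ of probability $p_a>0$, and the uniform distribution on the cluster by the law of $Z$ given $T=a$. This law gives each instance mass at most $1/(mp_a)$, which is all that Lemma 2 requires. Nothing else changes.

### 2.1 Toy Examples

Two examples show that neither $k$ nor $s$ can be removed from $\beta$. In both, the instances are all binary strings of length $L>n$, and $\mathcal D$ is uniform on $\{1,\ldots,L\}$.

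**Example 1** *Let feature $q$ be the $q$th bit, so that $s=2$. If $n\le\log_2k$, we may cluster the strings by their observed bits. Then $I_{ob}=\log2$ and $I_{un}\le(n/L)\log2$. Thus order $\log k$ features are necessary, even for a binary alphabet.*

**Example 2** *Let feature $q$ be the string with its $q$th bit deleted, so that $s=2^{L-1}$. Take $k=2$, and cluster by the parity of the bits in positions outside $\{q_1,\ldots,q_n\}$. Every observed feature determines this parity, and every other feature is independent of it. Again $I_{ob}=\log2$ and $I_{un}\le(n/L)\log2$. Thus no fixed $n$ suffices for all alphabets.*

## 3. A Faster Rate of Convergence

Theorem 3 gives a gap of order $n^{-1/3}$. Seeing a new value after many draws is a rare event, so its indicator has small variance. Using this fact in Lemma 2 improves the rate. This refinement is not needed for Theorems 3 and 4.

**Theorem 5** *Let $y=\sqrt{8s\log k/(en)}$. If $y\le1$, then (1) remains true with $\beta$ replaced by $y\,(3+\log(1/y))$.*

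The proof appears in Appendix A.2. For fixed $s$, $k$ and confidence level, the gap is therefore $O(n^{-1/2}\log n)$, uniformly in $m$.

## 4. Related Work

The framework, inequality (2) and Theorem 4 are due to Krupka and Tishby (2005, 2008). Their subsampling argument is the only earlier proof of (2) that we know of. Two of their ideas have counterparts here. The first is that a bounded number of instances should suffice to assess a clustering; our tuple length $j$ plays a role similar to their subsample size. The second comes from their separate analysis of $k$-means, which writes the objective as an average over pairs in the same cluster (2008, Appendix A.4). Our proof shows that mutual information can be treated in this way once pairs are replaced by tuples of every length.

The expansion $H(\pi)=\sum_{j\ge1}j^{-1}\sum_v\pi_v(1-\pi_v)^j$ is known from entropy estimation. It is the basis of the estimator of Zhang (2012), and Montgomery-Smith and Schürmann (2014) interpret it through waiting times. Schürmann (2015) relates it to earlier estimators and records a bound on its tail. Those papers estimate the entropy of one distribution, whereas we use the series to obtain uniformity over partitions.

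Lemma 2 is an elementary case of the change of measure inequality of Donsker and Varadhan (1975). Combining that inequality with an exponential moment is the standard method of PAC-Bayesian and information-theoretic generalization bounds (McAllester, 1999; Russo and Zou, 2016; Xu and Raginsky, 2017). Our contribution is to apply it to tuples of instances, separately for each term of the entropy series.

Other generalization results for clustering concern different sampling models. Seldin and Tishby (2010) give PAC-Bayesian bounds for co-clustering from sampled matrix entries. Shamir et al. (2010) bound the error of empirical mutual information in the information bottleneck, where pairs are sampled from a joint distribution. In the present problem each mutual information is known exactly, and whole features are sampled.

## 5. Discussion

The proof is short because of the direction in which it conditions. In the identity $I(T;X_q)=H(X_q)-H(X_q\mid T)$, the first term is the same for every clustering and disappears from the expected deviation. In the second term, the clustering only reweights a fixed family of events, and Lemma 2 handles all such reweightings at once. The joint entropy of cluster and feature, whose $ks$ cells produce the factor $ks$ in (2), is never estimated.

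### 5.1 Further Research

We do not know whether the logarithmic factor in Theorem 5 is necessary. The correct dependence on the alphabet is also left open. For two clusters and fixed accuracy, our bounds require a number of features linear in $s$, while Example 2 shows only that order $\log s$ are needed.

## Appendix A. Proofs

We use the bounded differences inequality (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). Suppose that a real function $W$ of the independent variables $q_1,\ldots,q_n$ changes by at most $c/n$ whenever one argument is changed. Then, for all $\lambda,u>0$,

$$\mathbf E\,e^{\lambda(W-\mathbf EW)}\le e^{\lambda^2c^2/(8n)},\qquad \Pr\{W>\mathbf EW+u\}\le e^{-2nu^2/c^2}.\tag{3}$$

We need the first bound only for an average of independent indicators, where it is Hoeffding's lemma (Hoeffding, 1963).

### A.1 Proof of Theorem 3

**Proof outline:** We expand the conditional entropy in a series and bound the expected deviation of each term in two ways. Summing the smaller of the two bounds gives $\beta$, and (3) converts this into a tail bound.

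**Detailed proof:** Fix a sign $\sigma\in\{-1,1\}$. For a quantity $g(q)$ that depends on the feature index, write

$$\Delta g=\sigma\left(\frac1n\sum_{i=1}^n g(q_i)-\mathbf E_{q\sim\mathcal D}\,g(q)\right).$$

The gap $G$ is the larger, over the two signs, of

$$F=\max_{\mathbf t}\sigma\big(I_{un}(\mathbf t)-I_{ob}(\mathbf t)\big)=\max_{\mathbf t}\Delta H(X_q\mid T)-\Delta H(X_q).$$

*Step 1: the series.* For $j\ge1$ and $\mathbf z=(z_0,\ldots,z_j)\in[m]^{j+1}$, let $b_{q,j}(\mathbf z)$ be the indicator that $x_q[z_0]\notin\{x_q[z_1],\ldots,x_q[z_j]\}$. If feature $q$ equals $v$ on a fraction $\pi_v$ of a cluster $C$, then

$$\langle b_{q,j}\rangle_C=\sum_v\pi_v(1-\pi_v)^j.$$

For $0\le\pi\le1$ we have $-\pi\log\pi=\sum_{j\ge1}\pi(1-\pi)^j/j$ and $\pi(1-\pi)^j\le\pi e^{-j\pi}\le1/(ej)$. Summing over the at most $s$ values and averaging over the clusters gives

$$H(X_q\mid T)=\sum_{j\ge1}\frac{\langle b_{q,j}\rangle_{\mathbf t}}{j},\qquad 0\le\langle b_{q,j}\rangle_{\mathbf t}\le\frac{s}{ej}.\tag{4}$$

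Put $d_j(\mathbf z)=\Delta b_{q,j}(\mathbf z)$. The series converges uniformly, so $\Delta$ can be applied term by term. Since $\Delta H(X_q)$ has mean zero,

$$\mathbf EF\le\sum_{j\ge1}\frac{a_j}{j},\qquad\text{where }a_j=\mathbf E\max_{\mathbf t}\langle d_j\rangle_{\mathbf t}.\tag{5}$$

*Step 2: one term.* By (4), $\langle d_j\rangle_{\mathbf t}$ is a difference of two numbers in $[0,s/(ej)]$. Hence $a_j\le s/(ej)$.

For a second bound, note that $\mathbf E\,e^{\lambda d_j(\mathbf z)}\le e^{\lambda^2/(8n)}$ for each $\mathbf z$, by (3) with $c=1$. Lemma 2 with $f=\lambda d_j$ and the concavity of the logarithm give

$$\lambda a_j\le2j\log k+\log\mathbf E\langle e^{\lambda d_j}\rangle_{[m]}\le 2j\log k+\frac{\lambda^2}{8n}.$$

Take $\lambda=4\sqrt{nj\log k}$. With $A=\sqrt{(\log k)/n}$ and $B=s/e$, the two bounds read

$$a_j\le\min\{A\sqrt j,\;B/j\}.\tag{6}$$

*Step 3: the sum.* The functions $Aw^{-1/2}$ and $Bw^{-2}$ are decreasing and cross at $w_0=(B/A)^{2/3}$. By (5) and (6),

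$$\mathbf EF\le\int_0^\infty\min\{Aw^{-1/2},Bw^{-2}\}\,dw=2A\sqrt{w_0}+\frac B{w_0}=3(A^2B)^{1/3}=\beta.$$

Changing one observed feature changes each $I_{ob}(\mathbf t)$, and hence $F$, by at most $(\log k)/n$. Applying (3) to $F$ for each of the two signs proves (1).

*The constants in (2).* As $G\le\log k$, we may assume $\varepsilon<\log k$. The right side of (2) is then at least

$$8\exp\left(\frac{4sk\log k}{\varepsilon}-\frac{n\varepsilon^2}{8(\log k)^2}\right).$$

This exceeds one unless $n\varepsilon^3>32sk(\log k)^3$. In that case, since $ek(\log k)^2\ge2e(\log2)^2>2$,

$$\beta^3=\frac{27s\log k}{en}<\frac{27\varepsilon^3}{32\,ek(\log k)^2}<\left(\frac{3\varepsilon}4\right)^3.$$

So (1) with $u=\varepsilon/4$ gives $\Pr\{G>\varepsilon\}\le2e^{-n\varepsilon^2/(8(\log k)^2)}$, which implies (2). ∎

### A.2 Proof of Theorem 5

Keep the notation of Appendix A.1, so that $y^2=8A^2B$. We first show that $a_j\le y$ for every $j$. If $B/j\le y$, this follows from (6).

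Otherwise, put $\theta=jy/(2B)<1/2$ and $\mu(\mathbf z)=\mathbf E_{q\sim\mathcal D}\,b_{q,j}(\mathbf z)$. We have $1+r\le e^r$ for all $r$, and $e^r\le1+r+r^2$ for $|r|\le1$. Since $b_{q,j}$ is an indicator, at each $\mathbf z$ we get

$$\mathbf E_{q\sim\mathcal D}\,e^{\sigma\theta(b_{q,j}-\mu)}=e^{-\sigma\theta\mu}\big(1+\mu(e^{\sigma\theta}-1)\big)\le e^{\mu(e^{\sigma\theta}-1-\sigma\theta)}\le e^{\theta^2\mu}.$$

By independence, $f=n\theta d_j-n\theta^2\mu$ satisfies $\mathbf E\,e^{f(\mathbf z)}\le1$ for each $\mathbf z$. Also $\langle\mu\rangle_{\mathbf t}\le B/j$ by (4). Applying Lemma 2 to $f$ as in Step 2 yields

$$a_j\le\frac{\theta B}{j}+\frac{2j\log k}{n\theta}=\frac y2+\frac y2=y.$$

Together with (6) and $A\le y/\sqrt B$, this gives $a_j\le\min\{y\sqrt{j/B},\,y,\,B/j\}$. After division by $j$, the bound is decreasing in $j$. Therefore (5) implies

$$\mathbf EF\le\int_0^B\frac{y\,dw}{\sqrt{Bw}}+\int_B^{B/y}\frac{y\,dw}{w}+\int_{B/y}^\infty\frac{B\,dw}{w^2}=y\,\big(3+\log(1/y)\big).$$

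The tail bound follows from (3) as in Step 3. ∎

## Appendix B. Notation Table

| Notation | Meaning |
|---|---|
| $m,\ n,\ k$ | Numbers of instances, observed features and clusters |
| $s$ | Largest number of values of a feature |
| $\mathcal D$ | Law of a random feature index |
| $T,\ X_q$ | Cluster label and value of feature $q$ at a uniform instance |
| $I_{ob},\ I_{un},\ G$ | The two scores and their largest difference (Definition 1) |
| $\langle f\rangle_C,\ \langle f\rangle_{\mathbf t}$ | Mean over tuples from $C$, and its weighted average over clusters |
| $\Delta$ | Signed difference between an observed average and its expectation |
| $b_{q,j},\ d_j$ | Indicator of a new value, and its deviation $\Delta b_{q,j}$ |
| $a_j$ | Expected maximum of $\langle d_j\rangle_{\mathbf t}$ over clusterings |
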